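# Among Function Classes with a Bias Term, Only Similarity-Based Ones Make Realizability Sufficient for Fitted Q-Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted q-evaluation (FQE) can fail even when its function class contains the true action-value function. Pavse and Hanna (2023) found that learning a distance between state-action pairs makes divergence much rarer, and asked why. We determine every function class that rules out such failures, among classes that are closed under adding constants and admit least-squares fits. No linearity, convexity or smoothness is assumed. FQE reaches the true values from every initialization, on every finite realizable problem with full coverage, if and only if the class is defined on finite sets by pairwise constraints $f(x)-f(y)\le d(x,y)$.

Every other such class has a wrong fixed point on some realizable problem, at each discount $\gamma>1/2$. For $\gamma$ close enough to 1, this happens with nearly on-policy data. The ratio of the on-policy distribution to the data distribution can be kept in $[1/2-\eta,\,1+\eta]$ for any $\eta>0$, while the error grows like $1/(1-\gamma)$. The threshold $1/2$ and the factor 2 between these endpoints are both optimal.

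For penalties that ignore constants, the condition for a unique fixed point on every problem is submodularity. Finally, using a bounded learned ROPE distance as a constraint makes FQE converge on every dataset, with an explicit error bound.

## 1 Introduction

Off-policy evaluation (OPE) estimates the return of a policy from data that other policies collected. Its most widely used method, FQE, repeatedly regresses Bellman backups onto a function class (Le et al., 2019). In supervised regression it is enough that the class contain the target. For FQE this assumption, called *realizability*, is not enough (Tsitsiklis and Van Roy, 1996; Wang et al., 2021).

Pavse and Hanna (2023) approach this difficulty through behavioral similarity. Their method, ROPE, learns a distance between state-action pairs that is designed to bound differences in action-value. They prove an error bound when nearby pairs are merged into hard clusters. In their experiments, a neural network is instead trained on the learned encoding, and divergence becomes much rarer but does not vanish. Whether the guarantee can survive this change is a case of a basic question: "for which function classes is realizability enough for FQE?"

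We answer this question for all classes with a bias term. Realizability is enough exactly when the class consists of all Lipschitz functions of some distance, which may be asymmetric or infinite. In this sense, a pairwise distance is the only constraint on the value function that is safe on every MDP.

Specifically, we construct a wrong fixed point for every other class, at every discount above $1/2$. We then show that, at long horizons, extreme distribution shift is unnecessary: the concentrability coefficient can be $1+\eta$, with no input oversampled by much more than a factor of 2. We also classify penalties, which covers weight decay. Lastly, we show how to use a learned ROPE distance so that divergence is impossible. We know of no earlier classification of this kind for nonlinear classes.

## 2 Background

This section fixes the setting and reviews earlier work.

### 2.1 Notation and Problem Setup

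Let $\mathcal X$ be the set of inputs to the function approximator, either state-action pairs or their encodings. An MDP and an evaluation policy $\pi_e$ induce a transition kernel $P$ and a mean reward $r$ on inputs. For a discount $\gamma\in(0,1)$, the Bellman backup is $Tf=r+\gamma Pf$, and the action-value function $q$ is its fixed point.

We write $\mathbf 1_x$ for the indicator of $x$, $\operatorname{sp}(f)=\max f-\min f$, and $\vee,\wedge$ for pointwise maximum and minimum.

### 2.2 Off-Policy Evaluation (OPE)

A *problem* consists of a finite set $S\subseteq\mathcal X$, a stochastic matrix $P$ on $S$, a reward $r\in\mathbb R^S$, a discount $\gamma$, and a data distribution $\mu$ that is positive on $S$. Every such $P$ and $r$ arise from an MDP, for example one with a single action. The goal is to estimate $\rho(\pi_e)=\mathbb E_{p_0}[q]$ for an initial distribution $p_0$.

Every input is covered and backups are exact, so the failures below are not caused by missing data. Section 3.3 treats general datasets.

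### 2.3 Fitted Q-Evaluation

Let $\mathcal F$ be a nonempty class of real functions on $\mathcal X$, and let $\mathcal F_S$ be its restriction to $S$. FQE iterates

$$f_{t+1}\in\arg\min_{f\in\mathcal F_S}\|f-Tf_t\|_\mu^2,\qquad \|h\|_\mu^2=\sum_x\mu(x)h(x)^2 .$$

We make two assumptions.

- **(A1) Bias term.** If $f\in\mathcal F$ and $c\in\mathbb R$, then $f+c\in\mathcal F$.
- **(A2) Fits exist.** $\mathcal F_S$ is closed for every finite $S$. Equivalently, every least-squares problem has a solution.

A problem is *realizable* if $q\in\mathcal F_S$. A fixed point of FQE is *strict* if it is the unique fit to its own backup, and *wrong* if it differs from $q$.

A strict wrong fixed point survives every tie-breaking rule, and it affects other methods too. It is stationary for semi-gradient training under any differentiable parameterization with unconstrained parameters. It also attains the minimum, zero, of the minimax loss

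$$\|f-Tf\|_\mu^2-\min_{h\in\mathcal F_S}\|h-Tf\|_\mu^2$$

of Antos et al. (2008) and Chen and Jiang (2019). That loss therefore cannot distinguish it from $q$.

### 2.4 Related Work

**Convergence of Fitted Methods.** Gordon (1995) proved convergence for approximators that are non-expansive in the sup norm, and showed that expansive ones can diverge. State aggregation is the standard class for which realizability suffices (Tsitsiklis and Van Roy, 1996), a fact used by Xie and Jiang (2021).

The closest work is by Hutter et al. (2019). For linear features, they characterize correctness on all MDPs by a shape condition and show that aggregation is safe. We treat arbitrary nonlinear classes, list the safe ones explicitly, and need only nearly on-policy data for the converse.

Other results concern a given problem. Ghosh and Bellemare (2020), Perdomo et al. (2023) and Wu et al. (2025) give spectral criteria for linear classes, and Zanette (2023) gives a condition for general ones. Van der Laan and Kallus (2025) restore convergence by reweighting the data towards the target occupancy.

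**Behavioral Similarity.** ROPE builds on bisimulation metrics (Ferns et al., 2004) and MICo (Castro et al., 2021). Pavse et al. (2025) prove that exact solutions of a kernel version of ROPE stabilize linear evaluation. Lipschitz structure has been used for value estimation by Fonteneau et al. (2010), Pazis and Parr (2011) and Tang et al. (2020). These works use similarity as a sufficient condition, while we prove that it is necessary.

**Order-Preserving Regression.** The positive halves of our theorems apply ideas of Topkis (1978) and Crandall and Tartar (1980). For convex sets and penalties, the link between lattice structure and order-preserving fits is known (Németh and Németh, 2013; Cipriani and Grillo, 2003). We derive this structure from the behavior of FQE alone, without assuming convexity.

## 3 Similarity Classes: When Realizability Suffices

Every class induces a directed distance

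$$d_{\mathcal F}(x,y)=\sup_{f\in\mathcal F}\,[f(x)-f(y)]\in(-\infty,\infty].$$

It satisfies the triangle inequality. It is nonnegative if $0\in\mathcal F$ and symmetric if $\mathcal F=-\mathcal F$.

**Definition 1 (Similarity class).** $\mathcal F$ is a *similarity class* if, for every finite $S\subseteq\mathcal X$,

$$\mathcal F_S=\{g\in\mathbb R^S:\ g(x)-g(y)\le d_{\mathcal F}(x,y)\ \text{ for all }x,y\in S\}. \tag{1}$$

Examples are the functions constant on the cells of a partition, the functions monotone in a partial order, and the 1-Lipschitz functions of a metric. Our main result says that classes of this form are the only safe ones. All proofs are in Appendices A and B.

**Theorem 1.** *Let $\mathcal F$ satisfy (A1) and (A2).*

*(a) If $\mathcal F$ is a similarity class, then on every problem the FQE update is single-valued and is a $\gamma$-contraction in the sup norm. On realizable problems its limit is $q$.*

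*(b) Otherwise, for every $\gamma\in(1/2,1)$, some realizable problem has a strict fixed point whose estimate of $\rho(\pi_e)$ is wrong for every initial distribution.*

*(c) If $\mathcal F$ is not a similarity class and $\eta>0$, there are a finite set $S$, a function $q\in\mathcal F_S$, constants $c>0$ and $\gamma_0<1$, and positive distributions $\mu,\nu$ on $S$ with*

$$\tfrac12-\eta\ \le\ \nu(x)/\mu(x)\ \le\ 1+\eta\qquad\text{for all }x\in S,$$

*such that the following holds. For every $\gamma\in(\gamma_0,1)$ there is a problem with data distribution $\mu$ and action-value function $q$, whose chain is irreducible and reversible with stationary distribution $\nu$, and on which FQE has a strict fixed point $f$ with*

$$\big|\mathbb E_\nu[f]-\mathbb E_\nu[q]\big|=\frac{c}{1-\gamma}.$$

With exactly on-policy data, FQE converges for every closed convex class, because the update is a contraction in $L^2(\nu)$. Part (c) shows how fragile this guarantee is. There $\mu$ is within $\eta$ of $\nu$ in total variation and the rewards are bounded by $2\|q\|_\infty$, yet the error is proportional to the horizon.

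Neither constant in Theorem 1 can be improved.

**Proposition 1.** *Let $\mathcal F$ be the affine functions on $\{-1,0,1\}$, which do not form a similarity class. On realizable problems, FQE converges to $q$ whenever $\gamma\le1/2$. It has no wrong fixed point, at any discount, if $P$ has a positive stationary distribution $\nu$ with $\max(\nu/\mu)\le2\min(\nu/\mu)$.*

### 3.1 Penalties and Weight Decay

Prior knowledge can also enter through a penalty. For finite $S$, call $R:\mathbb R^S\to[0,\infty]$ *admissible* if it is lower semicontinuous, not identically infinite, and unchanged by adding constants to its argument. Regularized FQE with strength $\lambda>0$ minimizes $\frac12\|f-Tf_t\|_\mu^2+\lambda R(f)$.

Weight decay with a free output bias has this form for any network that is continuous in its weights. Take $R(f)$ to be the least squared weight norm that represents $f$ on $S$.

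**Theorem 2.** *Let $R$ be admissible. Suppose $R$ is submodular, meaning that*

$$R(f\vee g)+R(f\wedge g)\le R(f)+R(g)\qquad\text{for all }f,g.$$

*Then regularized FQE is a $\gamma$-contraction in the sup norm, for every problem on $S$ and every $\lambda>0$. If $R$ is not submodular, some problem on $S$ and some $\lambda>0$ give two distinct strict fixed points.*

An admissible quadratic form is submodular exactly when its off-diagonal coefficients are nonpositive. Equivalently, it equals $\sum_{x,y}k(x,y)(f(x)-f(y))^2$ with $k\ge0$. So the safe quadratic penalties also encode only pairwise similarity. A curvature penalty such as $(f(x)-2f(y)+f(z))^2$ is unsafe.

### 3.2 Consequences for Representation Learning

The next corollary applies to any network with a linear output layer, placed on any fixed encoder.

**Corollary 1.** *Let $\mathcal F$ be closed under $f\mapsto\alpha f+\beta$ for all real $\alpha,\beta$. Suppose that on some finite $S$ it separates every two points but $\mathcal F_S\ne\mathbb R^S$.*

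*(i) $\mathcal F$ is not a similarity class. Under (A2), Theorem 1(b) and (c) apply.*

*(ii) No admissible penalty that is finite exactly on $\mathcal F_S$ is submodular.*

*(iii) If $\mathcal F$ is a linear space, there is a problem with zero rewards and the density ratios of Theorem 1(c) on which FQE diverges exponentially from almost every initialization.*

A network that is locally Lipschitz in its $p$ parameters cannot fit all labels on $p+1$ inputs. The corollary therefore applies as soon as the network can distinguish that many encodings. In particular, preserving action-values is not enough for an encoder to carry the hard-cluster guarantee of ROPE over to a network.

Theorem 1 also shows why the distance should be learned.

**Corollary 2.** *Suppose a similarity class on $\mathbb R^m$ contains all linear functions of norm at most 1. Then it fits all labels in $[0,1]$ on some set of at least $e^{m/8}$ unit vectors.*

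A safe class built on the raw geometry thus has exponential capacity. A similarity class is determined by its distance, so its capacity can be lowered only by shrinking that distance.

### 3.3 Action-Value and Policy Value Bounds with ROPE

We now allow a general measurable $\mathcal X$ and bounded rewards. Let $d$ be a bounded measurable *diffuse metric*: it is nonnegative, symmetric and satisfies the triangle inequality, but self-distances may be positive. ROPE's parameterized distance is of this kind whenever its encodings are bounded and nonzero. Define its one-sided residual by

$$\epsilon=\sup_{x,y}\Big(|r(x)-r(y)|+\gamma\,\mathbb E[d(x',y')]-d(x,y)\Big)_+ ,$$

where $x'$ and $y'$ are independent successors of $x$ and $y$. The exact ROPE distance has $\epsilon=0$.

Let a dataset have inputs $S$, with successors that may lie outside $S$. Let $\hat Tf(x)$ average the reward plus $\gamma\,\mathbb E_{a'\sim\pi_e}f(s',a')$ over the transitions at $x$. Write $\bar d$ for $d$ with its diagonal set to zero.

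*Constrained FQE* fits $\hat Tf_t$ on $S$ by least squares, subject to $|f(x)-f(y)|\le d(x,y)$. This is a convex quadratic program. It then extends the fit to all inputs by

$$f(z)=\tfrac12\min_{x\in S}[f(x)+\bar d(z,x)]+\tfrac12\max_{x\in S}[f(x)-\bar d(z,x)]. \tag{2}$$

**Theorem 3.** *For every finite dataset and every such $d$, including one learned from that dataset, constrained FQE converges uniformly at rate $\gamma$ from any bounded initialization. Its limit $f$ satisfies*

$$\big|\mathbb E_{p_0}[f]-\rho(\pi_e)\big|\le\frac{\epsilon+\xi+\mathbb E_{z\sim\nu_\gamma}\big[\min_{x\in S}\bar d(z,x)\big]}{1-\gamma}.$$

*Here $\nu_\gamma$ is the normalized discounted occupancy of $\pi_e$ from $p_0$, and $\xi=\max_S|\hat Tf-Tf|$. The term $\xi$ is zero when rewards and state transitions are deterministic.*

Taking $p_0$ to be a point mass bounds the error of each action-value. A poorly trained distance can cost accuracy, but it cannot cause divergence.

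Pavse and Hanna (2023) also asked how ROPE relates to Bellman completeness. The proof shows that when $\epsilon=0$, the constrained class is closed under $T$.

## 4 Didactic Example

Take inputs $z\in\{-1,0,1\}$, zero rewards, $\gamma=0.99$, and

$$P=\begin{pmatrix}0.999&0&0.001\\0&0.1&0.9\\0.096&0.9&0.004\end{pmatrix},\qquad \mu=(0.96,\ 0.03,\ 0.01).$$

The chain is reversible with $\nu=(96,1,1)/98$, so $\nu/\mu$ lies between $0.34$ and $1.03$. Regressing $Pz$ on $z$ under $\mu$ gives slope about $1.063$. We compare three classes, each containing $q=0$.

1. **All affine functions.** Each update multiplies the slope by about $1.05$, so FQE diverges.
2. **Affine functions with slope in $[-1,1]$.** From any nonzero slope, FQE converges to the wrong limit $\pm(z+2.732)$.
3. **All 1-Lipschitz functions.** FQE converges to $q$ from every initialization.

The last two classes induce the same distance. They differ only in the three-point constraint $f(-1)+f(1)=2f(0)$. The true value function satisfies this constraint, yet imposing it causes the failure.

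## 5 Limitations and Future Work

Our necessity results are worst-case over MDPs. A class tailored to one MDP can converge there for other reasons, such as Bellman completeness (Chang et al., 2022). We therefore do not explain how often a network on ROPE features converges on particular benchmarks.

For nonlinear classes, the wrong fixed point need not attract nearby iterates. The constants $c$ and $\gamma_0$ depend on the class and on $\eta$. Classes without a bias term are not classified. Theorem 3 uses a uniform residual, whereas ROPE training controls an average one, and closing that gap would be useful.

## 6 Conclusion

Among function classes with a bias term in which fits exist, realizability guarantees that FQE succeeds exactly when the class is defined by a pairwise distance. Every other class has a wrong fixed point on some problem, even with nearly on-policy data when the horizon is long. This gives a reason to learn state-action similarities for OPE and to impose them directly on the value function.

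## A Theoretical Background

Fix a finite $S$ and an admissible $R$. Constraints are the case where $R$ is $0$ on $\mathcal F_S$ and $\infty$ elsewhere. For weights $a\in(0,\infty)^S$, a *fit* of labels $y$ is a minimizer of

$$\tfrac12\sum_x a(x)\big(h(x)-y(x)\big)^2+R(h).$$

Fits exist, and adding a constant to $y$ adds it to the fits. Regularized FQE uses $a=\mu/\lambda$. Products, quotients and inequalities of vectors are pointwise.

**Lemma 1.** *If $R$ is submodular and $f,f'$ are fits of $y,y'$ with the same weights, then $\max(f-f')\le\max(y-y')$. Hence fits are unique and non-expansive in the sup norm.*

*Proof.* By shifting $y'$, it suffices to show that $y<y'$ implies $f\le f'$. Compare $f$ with $f\wedge f'$ for labels $y$, and $f'$ with $f\vee f'$ for labels $y'$. Adding the two optimality inequalities and using submodularity gives

$$\sum_{x:\,f(x)>f'(x)}a(x)\big(f(x)-f'(x)\big)\big(y'(x)-y(x)\big)\le0 .$$

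Every term is positive, so the sum is empty. ∎

**Lemma 2.** *Let $f$ be a fit of $y$ with weights $a$, and put $n=a(y-f)$. Then $\sum_xn(x)=0$. For all weights $a'>a$, $f$ is the unique fit of $f+n/a'$ with weights $a'$.*

*Proof.* The first claim is optimality of $f$ against constant shifts. The original objective at $h$, minus its value at $f$, equals

$$R(h)-R(f)-\langle n,h-f\rangle+\tfrac12\sum_xa(x)\big(h(x)-f(x)\big)^2\ge0 .$$

For the new objective, the difference is the same expression with $a'$ in place of $a$. It is therefore positive unless $h=f$. ∎

## B Theoretical Results

### B.1 Proof of Theorem 1

**Part (a).** The set (1) is closed under $\vee$ and $\wedge$, so Lemma 1 applies. Composing the fit with the $\gamma$-contraction $T$ gives a $\gamma$-contraction. If $q\in\mathcal F_S$, then $q$ is its fixed point. ∎

For the other parts we may replace $\mathcal F$ by $-\mathcal F$, since this only negates rewards and fixed points. We first extract an obstruction from an arbitrary class.

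**Lemma 3.** *Suppose $\mathcal F$ is not a similarity class. After possibly negating $\mathcal F$, there are a finite $S$, a vector $g\notin\mathcal F_S$, distinct $i,j\in S$, and $0<\tau_i\le\tau_j$ such that*

$$g-\tau_i\mathbf 1_i\in\mathcal F_S\qquad\text{and}\qquad g-\tau_j\mathbf 1_j\in\mathcal F_S .$$

*Moreover, $g-\tau_j\mathbf 1_j$ is a limit of fits of $g$ with weight $\delta$ at $j$ and weight 1 elsewhere, along a sequence $\delta\to0$.*

*Proof.* The left side of (1) is always contained in the right side. Take a minimal $S$ where they differ, and $g$ in the difference. By (A1), $|S|\ge2$.

Suppose $|S|\ge3$ and fix $x\in S$. By minimality, $g$ agrees off $x$ with some member $g+t\mathbf 1_x$ of $\mathcal F_S$. Any fit $f$ of $g$ with weight $\delta$ at $x$ and 1 elsewhere therefore satisfies

$$\delta\big(f(x)-g(x)\big)^2+\sum_{y\ne x}\big(f(y)-g(y)\big)^2\le\delta t^2 .$$

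Along a sequence $\delta\to0$, these fits converge to some $g+t_x\mathbf 1_x$. This limit lies in $\mathcal F_S$ by (A2), so $t_x\ne0$. Two of the numbers $t_x$ have the same sign. After negating if necessary, call them $-\tau_i$ and $-\tau_j$ with $0<\tau_i\le\tau_j$.

Suppose $S=\{i,j\}$. By (A1) and (A2), $\mathcal F_S=\{h:h(i)-h(j)\in K\}$ for a closed set $K\subseteq\mathbb R$. The number $g(i)-g(j)$ lies between $\inf K$ and $\sup K$ but outside $K$, so it lies in a bounded gap $(\alpha,\beta)$ of $K$. Move $g$ so that this number is the midpoint of the gap, and put $\tau_i=\tau_j=(\beta-\alpha)/2$. For any weights, the projection of $g$ onto the line $h(i)-h(j)=\beta$ is a fit. It tends to $g-\tau_j\mathbf 1_j$ as $\delta\to0$. ∎

Both constructions use the following criterion. Let $f$ be a fit of $g$ with weights $a$, and put $n=a(g-f)$. Take $q\in\mathcal F_S$ and $\kappa\in\mathbb R$, and set

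$$\Delta=q-f+\kappa,\qquad r=q-\gamma Pq .$$

Then $q$ is the true action-value function, and $T(f-\kappa)=f-\kappa+(\Delta-\gamma P\Delta)$. By Lemma 2, $f-\kappa$ is a strict fixed point with error $\Delta$ provided that

$$\Delta-\gamma P\Delta=n/a'\quad\text{for some }a'>a\text{ proportional to }\mu. \tag{3}$$

**Part (b).** Put $q=g-\tau_i\mathbf 1_i$. Since $\gamma>1/2$ and $\tau_j\ge\tau_i$, there is $\zeta>0$ with

$$\gamma\zeta<\zeta<\tau_i+\zeta<\gamma(\tau_i+\tau_j+\zeta). \tag{4}$$

Put $\kappa=\tau_i+\zeta$. Let $f$ be a fit from Lemma 3, with weights $a$, and let $u=g-f$. Then $u\to\tau_j\mathbf 1_j$ as $\delta\to0$. Take $a'=a/s$ with $s\in(0,1)$, and $\mu$ proportional to $a$. Condition (3) becomes $\gamma P\Delta=\Delta-su$.

As $\delta\to0$ and $s\to1$, we have the following limits.

| | at $i$ | at $j$ | elsewhere |
|---|---|---|---|
| $\Delta$ | $\zeta$ | $\tau_i+\tau_j+\zeta$ | $\tau_i+\zeta$ |
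| $\Delta-su$ | $\zeta$ | $\tau_i+\zeta$ | $\tau_i+\zeta$ |

By (4), for small $\delta$ and $s$ near 1, every entry of $\Delta-su$ lies strictly between $\gamma\Delta(i)$ and $\gamma\Delta(j)$. Each row of $P$ can then be chosen as a mixture of moves to $i$ and $j$ so that (3) holds. Also $\Delta>0$ everywhere, so the estimate is wrong for every initial distribution. ∎

**Part (c).** We build $P$ as a random walk on an electrical network whose potential is the error.

*Step 1: the potential.* Let $f$ be a fit of $g$ with unit weights, and put $n=g-f$. Then $n\ne0$ and $\sum n=0$, so

$$N:=\sum_x n(x)_+=\sum_x(-n(x))_+>0 .$$

Some $k\in\{i,j\}$ has $n(k)\le N/2$. Put $q=g-\tau_k\mathbf 1_k$ and $D=q-f=n-\tau_k\mathbf 1_k$.

Let $b$ minimize $D$, choosing $b=k$ if possible. Then $D(b)<0$. Partition $S\setminus\{b\}$ into

$$A=\{D>0\},\qquad B=\{x\ne b:n(x)\le0\},\qquad C=\text{the rest}.$$

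Since $D\le n$, with equality off $k$, the following hold.

- $n>0$ on $A$, and $\sum_An\ge N/2$.
- $D\le0$ on $B$, and $\sum_B|n|\le N$.
- $C\subseteq\{k\}$. If $k\in C$, then $n(k)>0$ and $D(k)>D(b)$.

*Step 2: the distributions.* Let $w$ equal $1+\eta/2$ on $A$, $1/2$ on $B$, and $1$ elsewhere. Then

$$c_0:=\sum wn=\sum(w-1)n=\tfrac\eta2\sum_An+\tfrac12\sum_B|n|>0 .$$

Let $\mu$ give mass $\delta$ to each point other than $b$, and the remaining mass to $b$. Put $Z=\sum w\mu$ and $\nu=w\mu/Z$. As $\delta\to0$ we have $Z\to1$, so $\nu/\mu$ satisfies the stated bounds for small $\delta$.

For small $\delta$, the vector $V=wn-c_0\nu$ also satisfies

$$V>0\text{ on }A\cup C,\qquad V<0\text{ on }B,\qquad \sum_{A\cup B}V>0. \tag{5}$$

The middle condition holds for all $\delta$. The other two follow because $V\to wn$ off $b$, and

$$\sum_{A\cup B}wn\ge(1+\eta/2)N/2-N/2>0 .$$

Fix such a $\delta$.

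*Step 3: the required currents.* For $0<s<\min\mu$, put $a'=\mu/s$ and $c=sc_0/Z$. Choose $\kappa$ so that $\Delta=D+\kappa$ has mean $c/(1-\gamma)$ under $\nu$. Multiplying (3) by $\nu$ turns it into

$$\gamma\nu\,(D-PD)=O,\qquad O:=\frac sZ\,V-(1-\gamma)\,\nu\,\big(D-\mathbb E_\nu[D]\big). \tag{6}$$

The entries of $O$ sum to zero. There is $\theta>0$, independent of $s$ and $\gamma$, such that $O$ satisfies (5) in place of $V$ whenever $1-\gamma\le\theta s$. In that range, $|O|$ is at most a fixed multiple of $s$.

*Step 4: the network.* Write $O_A=\sum_AO$ and $O_B=\sum_B|O|$, so that $O_B<O_A$. Define the following positive currents:

- $O(x)|O(y)|/O_A$ from each $x\in A$ to each $y\in B$;
- $O(x)(1-O_B/O_A)$ from each $x\in A$ to $b$;
- $O(x)$ from each $x\in C$ to $b$.

The net outflow at each $x\ne b$ is $O(x)$. The same holds at $b$, because $O$ sums to zero. Every current runs from a higher to a strictly lower value of $D$.

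On each of these edges, let $G(x,y)=G(y,x)$ be the current divided by the drop in $D$. Let $G=0$ elsewhere. The resulting graph is connected, and

$$\sum_yG(x,y)\big(D(x)-D(y)\big)=O(x).$$

Set $P(x,y)=G(x,y)/(\gamma\nu(x))$ for $y\ne x$, and place the remaining mass on the diagonal. The conductances are at most a fixed multiple of $s$. We can therefore fix $s$ so small that $\theta s\le1/2$ and $P$ is stochastic for every $\gamma>\gamma_0:=1-\theta s$.

This chain is irreducible, is reversible with respect to $\nu$, and satisfies (6). Hence $f-\kappa$ is a strict fixed point, and its mean error under $\nu$ is $c/(1-\gamma)$. ∎

### B.2 Proof of Proposition 1

On one or two points the class is unrestricted, so take $S=\{-1,0,1\}$. Write the error as $\alpha+\beta z$. One update multiplies $\beta$ by $\gamma\sigma$, where

$$\sigma=\operatorname{Cov}_\mu(z,Pz)/\operatorname{Var}_\mu(z),$$

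and replaces $\alpha$ by $\gamma\alpha$ plus a fixed multiple of $\beta$.

The number $\sigma$ is an average, with positive weights, of the three secant slopes of $Pz$. Since $|Pz|\le1$, their absolute values are at most $2$, $2$ and $1$. So $|\sigma|<2$, which gives convergence for $\gamma\le1/2$.

A wrong fixed point requires $\gamma\sigma=1$, so for the second claim it suffices to show $\sigma\le1$. Put $e=z-Pz$. Then $e(-1)\le0\le e(1)$ and $\mathbb E_\nu[e]=0$. By reflection, assume $e(0)\le0$. Then $\nu(0)|e(0)|\le\nu(1)e(1)$, and the ratio condition gives $\mu(0)|e(0)|\le2\mu(1)e(1)$. With $m=\mathbb E_\mu[z]$,

$$(1-\sigma)\operatorname{Var}_\mu(z)=(1-m)\mu(1)e(1)+m\,\mu(0)|e(0)|+(1+m)\mu(-1)|e(-1)| .$$

This is nonnegative if $m\ge0$. If $m<0$, it is at least $(1+m)\mu(1)e(1)\ge0$. ∎

### B.3 Proof of Theorem 2

The first claim follows from Lemma 1. For the converse, assume that no problem and strength give two distinct strict fixed points.

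Fix a constant weight $a>0$. Let $f,f'$ be fits of $y,y'$, and put

$$n=a(y-f),\qquad n'=a(y'-f'),\qquad D=f-f' .$$

Let $M$ be the set where $D$ is maximal. We claim that $n(x)\ge n'(x)$ for some $x\in M$.

Suppose not. Then $M\ne S$, since $n-n'$ sums to zero. Choose weights $a'>a$ that are large on $M$ and much larger off $M$. Adding $(n-n')/a'$ to $D$ lowers its values on $M$ by small positive amounts and changes the other values negligibly. So the labels $y_1=f+n/a'$ and $y_1'=f'+n'/a'$ satisfy $\operatorname{sp}(y_1-y_1')<\operatorname{sp}(D)$.

Choose $\gamma<1$ with $\operatorname{sp}(y_1-y_1')\le\gamma\operatorname{sp}(D)$. Choose $\kappa$ so that $y_1-y_1'+(1-\gamma)\kappa$ takes values in $[\gamma\min D,\gamma\max D]$. Then some stochastic $P$ satisfies

$$\gamma P(D+\kappa)=y_1-y_1'+\kappa .$$

With $r=y_1'-\gamma Pf'$, we get $Tf'=y_1'$ and $T(f+\kappa)=y_1+\kappa$. Take $\lambda=1/\sum a'$ and $\mu=\lambda a'$. By Lemma 2, both $f'$ and $f+\kappa$ are strict fixed points. They are distinct because $D$ is not constant. This contradiction proves the claim.

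At the point $x$ given by the claim,

$$\max(f-f')=D(x)\le D(x)+\frac{n(x)-n'(x)}a\le\max(y-y').$$

So the fit $f_y$ is unique, continuous and nondecreasing in $y$.

Let $R_a(y)$ be the minimum value of the objective. Using $f_y$ as a competitor at $y'$, and $f_{y'}$ as a competitor at $y$, shows that $\nabla R_a(y)=a(y-f_y)$. Each partial derivative is thus nonincreasing in the other coordinates, and so $R_a$ is submodular.

Since $R$ is nonnegative and lower semicontinuous, $R_a$ increases pointwise to $R$ as $a\to\infty$. Hence $R$ is submodular. ∎

### B.4 Proofs of the Corollaries

*Corollary 1.* Scaling gives $d_{\mathcal F}=\infty$ between distinct points of $S$. The right side of (1) is then $\mathbb R^S$, which proves (i).

For (ii), submodularity would make $\mathcal F_S$ closed under $\vee$ and $\wedge$. For any $g\in\mathbb R^S$ and $x,y\in S$, some $f_{xy}\in\mathcal F_S$ matches $g$ at $x$ and $y$. Then $g=\bigvee_x\bigwedge_yf_{xy}$ lies in $\mathcal F_S$, a contradiction.

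For (iii), a linear space satisfies (A2). Take a problem from Theorem 1(c), and let $\Pi$ be its least-squares projection. The error of the wrong fixed point satisfies $\Delta=\gamma\Pi P\Delta$. Keep $P$ and $\mu$, set $r=0$, and raise the discount to any $\gamma'\in(\gamma,1)$. The update is now linear with the eigenvalue $\gamma'/\gamma>1$. ∎

*Corollary 2.* We have $d_{\mathcal F}(x,y)\ge\|x-y\|_2$. By the Gilbert–Varshamov bound, $\{\pm1\}^m/\sqrt m$ contains at least $e^{m/8}$ points at pairwise Hamming distance at least $m/4$. Their Euclidean distances are at least 1, so (1) allows all labels in $[0,1]$. ∎

### B.5 Proof of Theorem 3

The function $\bar d$ is a pseudometric. Call a function Lipschitz if it is 1-Lipschitz for $\bar d$, and write $\ell(z)=\min_{x\in S}\bar d(z,x)$.

The minimum and maximum in (2) are the largest and smallest Lipschitz extensions of the fit (McShane, 1934). They differ by at most $2\ell(z)$, and each is non-expansive in the values on $S$. By Lemma 1, the whole update is a $\gamma$-contraction. Its limit $f$ is bounded and Lipschitz.

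Using independent successors,

$$|Tf(x)-Tf(y)|\le|r(x)-r(y)|+\gamma\,\mathbb E[d(x',y')]\le d(x,y)+\epsilon .$$

The same inequality holds for every measurable Lipschitz function, which gives completeness when $\epsilon=0$. In general,

$$h(x)=\epsilon/2+\inf_y\big[Tf(y)+\bar d(x,y)\big]$$

is Lipschitz and lies within $\epsilon/2$ of $Tf$.

On $S$, the labels $\hat Tf$ are within $\epsilon/2+\xi$ of $h$, and $h$ is its own fit. Lemma 1 gives $|f-h|\le\epsilon/2+\xi$ on $S$. The extension (2) of $h|_S$ is within $\ell$ of $h$, so $|f-h|\le\epsilon/2+\xi+\ell$ everywhere. Therefore

$$|f-Tf|\le\epsilon+\xi+\ell .$$

The bound follows from the telescoping identity $\mathbb E_{p_0}[f]-\rho(\pi_e)=\mathbb E_{\nu_\gamma}[f-Tf]/(1-\gamma)$. ∎
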